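# A Square-Root Order Barrier for Subspace Acceleration with a Fixed Number of GMRES Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace acceleration starts an iterative solver from the best linear combination of the last $M$ solutions in a sequence of linear systems. If these solutions are exact, the initial guess has order $M$ in the time step. We study the case in which they are themselves computed by $k$ GMRES iterations. We assume uniform time steps, an uncompressed history, analytic data and $\|I-A(t)\|_2\le q<1$. For fixed $k$ and $q$, the worst-case order is then
$$(1+o(1))\sqrt{2kM\log(1/q)},\qquad M\to\infty .$$
The loss of order occurs for a constant matrix, with exact starting values and in exact arithmetic. It is caused by a pattern of solver errors that the algorithm reproduces and amplifies, which we obtain from a fixed point theorem. We also treat GMRES stopped at a tolerance, with the history filling a fixed time interval. In the worst case over problems and starting histories that meet the tolerance, a bounded average number of iterations sustains a tolerance that is root-exponentially small in $M$, and no smaller.

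## 1 Introduction

Many time integration schemes require the consecutive solution of linear systems
$$A(t_i)x(t_i)=b(t_i),\qquad t_i=ih,\quad i=1,2,\dots, \tag{1}$$
where $A(t)\in\mathbb R^{n\times n}$ and $b(t)\in\mathbb R^n$ vary smoothly. Following Fischer [5], one can start the iterative solver from the vector of smallest residual in the span of the last $M$ solutions. For an exact history, this residual is $O(h^M)$; see [1] and [2, Theorem 4.1].

Guido, Kressner and Ricci [8] combine this projection with a randomized compression of the history. For analytic data and $M$ equispaced exact solutions in $[-1,1]$, they bound the residual by a quantity that decays like $e^{-C\sqrt M}$. Their proof compares the projection with least-squares extrapolation of degree about $\frac12\sqrt M$, building on Demanet and Townsend [4]. The square root enters through the stability of that comparison scheme. Since the projection is at least as accurate as every extrapolation formula, one may hope that the algorithm has no such limitation.

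In a simulation, however, the history consists of earlier outputs of the solver, and the purpose of the method is to obtain them with very few iterations. The plasma simulations in [8] average about two or fewer per system. Solver errors therefore feed back into the subspace. We ask which order survives this feedback.

Related results are known for prescribed formulas and for arbitrary perturbations. Platte, Trefethen and Kuijlaars [13] show that well-conditioned approximation from equispaced samples converges at best root-exponentially. Austin, Chalmers and Warburton [2] use stabilized least-squares extrapolation for initial guesses. In time-varying optimization, Kamijima, Marumo and Takeda [9] obtain order $p$ from Lagrange extrapolation with a number of corrections proportional to $p$. Van Scoy and Bianchin [14] bound the convergence rate of minimal-order linear tracking algorithms. These results do not give a lower bound for subspace acceleration. Its coefficients are optimized anew at every step against the errors that are present, and those errors are determined by GMRES.

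In this paper, we show that the square root is a property of the algorithm. Theorem 2 determines the worst-case order, including its leading constant, for $k$ GMRES iterations per system, an uncompressed history and $\|I-A(t)\|_2\le q$. Theorem 7 treats stopping at a tolerance, including the scaling used in [8]. To our knowledge, no such barrier was known for the projection method.

The main step is to construct solver errors for which both minimizations, the projection and GMRES, select the same unstable linear scheme at every step. The use of a spectral measure as an adversary is inspired by the worst-case analysis of GMRES for normal matrices [7]. Explicit slow trajectories of methods with finite memory, applied to a single problem, appear in [10, 12]. Our polynomial estimates belong to the theory of polynomials with a multiple zero at $1$, where a square-root law for the multiplicity is classical [3, 11].

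Section 2 describes the algorithm and the linear schemes used to analyze it. Section 3 contains the results and their proofs. Section 4 gives an example that can be checked by hand.

## 2 Algorithm

We write $\tilde x_i$ for the computed solution of (1) and $\|\cdot\|$ for the Euclidean and spectral norms. Arithmetic is exact throughout. We study the method of [8] without compression.

**Algorithm 1** (step $i$).

1. Set $\mathcal S_i=\operatorname{span}\{\tilde x_{i-1},\dots,\tilde x_{i-M}\}$.
2. Compute $s_i=\operatorname{argmin}_{s\in\mathcal S_i}\|b(t_i)-A(t_i)s\|$.
3. Compute $\tilde x_i$ by GMRES with initial guess $s_i$.

We consider two stopping rules.

- **(F)** Perform $k\ge1$ iterations, or fewer if the exact solution is reached.
- **(T)** Return the first iterate, possibly $s_i$, with residual norm at most $\tau$.

The initial and final residuals are denoted by
$$g_i=b(t_i)-A(t_i)s_i,\qquad r_i=b(t_i)-A(t_i)\tilde x_i .$$
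We will assume $\|I-A(t)\|\le q<1$, which models a well-preconditioned system. Set
$$\eta=q^k,\qquad \ell=\log(1/\eta),\qquad p_*=\sqrt{2\ell M}.$$
Then $k$ GMRES iterations multiply the residual norm by at most $\eta$.

### 2.1 Predictors

A *predictor* is a real polynomial $c(z)=\sum_{j=1}^Mc_jz^j$. It represents the guess $\sum_jc_j\tilde x_{i-j}$, and we identify it with its coefficient vector. We write $\|c\|_2$ for the norm of this vector, $\|c\|_\infty=\max_{|z|=1}|c(z)|$, and
$$W(z)=1-c(z)=\sum_{j=0}^MW_jz^j .$$
The predictor has *order $p$* if $(1-z)^p$ divides $W$. Equivalently, the moment vector
$$\mathsf m(c)=\Big(\sum_{j=0}^MW_jj^m\Big)_{m=0}^{p-1}$$
vanishes. If $A$ is constant, the residual of the guess represented by $c$ is
$$\sum_{j=0}^MW_jb(t_{i-j})+\sum_{j=1}^Mc_jr_{i-j}. \tag{2}$$

### 2.2 Stability

Let $\mathcal I=[1/(1+\eta),\,1/(1-\eta)]$. We call $c$ *stable* if there is $\alpha\in\mathcal I$ such that
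$$\eta\alpha|c(z)|\le|1-(1-\alpha)c(z)|\qquad\text{for all }|z|\le1. \tag{3}$$
This condition comes from the recursion $r_i=(1-\alpha\mu)\sum_jc_jr_{i-j}$, which describes a prediction followed by a damped correction for an eigenvalue $\mu$ with $|1-\mu|\le\eta$.

Since $|1-\alpha|\le\eta\alpha$, the values of $c(z)$ allowed by (3) form a closed disk or half-plane. By the maximum principle, it suffices to check (3) on $|z|=1$.

## 3 Convergence Analysis

To follow the algorithm over many steps, we use a version of the analyticity assumption in [8] that is uniform in time. Fix $a>0$, $K\ge2$ and $0<q<1$.

**Assumption 1.** The functions $A$ and $x$ are analytic and bounded in norm by $K$ on the strip $|\operatorname{Im}t|<a$, and $b=Ax$. For real $t$, they are real and $\|I-A(t)\|\le q$.

For any real interval of length $Mh$, the strip contains the Bernstein ellipse with $\log\rho=\operatorname{arsinh}(2a/(Mh))$. On that interval, the Chebyshev series of $x$ truncated at degree $p-1$ has error at most $2K\rho^{1-p}/(\rho-1)$; see [8, Lemma 4]. Every predictor of order $p$ therefore satisfies
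$$\Big\|\sum_{j=0}^MW_jx(t_{i-j})\Big\|\le\frac{2K\rho^{1-p}}{\rho-1}\sum_{j=0}^M|W_j|. \tag{4}$$
For fixed $M$ and $c$, the right-hand side is $O(h^p)$.

### 3.1 Order with a fixed number of iterations

Run Algorithm 1 with rule (F) and the exact starting values $\tilde x_j=x(t_j)$, $1-M\le j\le0$. Let $\mathcal E_M(h)$ be the supremum of $\|r_i\|$ over all $i\ge1$, all dimensions $n$, and all problems satisfying Assumption 1.

**Theorem 2.** *Let $0<\varepsilon<1$. There is $M_0=M_0(q,k,\varepsilon)$ such that, for every fixed $M\ge M_0$ and all sufficiently small $h$,*
$$h^{(1+\varepsilon)p_*}\le\mathcal E_M(h)\le h^{(1-\varepsilon)p_*},\qquad p_*=\sqrt{2kM\log(1/q)}.$$
*The lower bound is realized by a constant matrix of size at most $k(3M+2)$ on a bounded time interval. The matrix and the interval do not depend on $h$. The right-hand side depends on $h$ only through a term of size $O(e^{-\pi a/h})$.*

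We prove the theorem in four parts.

#### 3.1.1 The largest order of a stable predictor

**Lemma 3.** *Let $0<\ell'<\ell$. For all large $M$, there is a predictor of order $p=\lfloor\sqrt{2\ell'M}\rfloor$ with $\|c\|_\infty<e^\ell$.*

*Proof.* Because $\ell'$ can be increased slightly, it suffices to find such a polynomial of degree $M+O(1)$. With $\mathrm B$ denoting the beta function, let
$$F_M(z)=\frac{(1-z)^p}{\mathrm B(p,M+1)}\int_0^1v^{p-1}(1-v)^p(1-v+vz)^{M-p}\,dv .$$
This real polynomial has degree $M$, is divisible by $(1-z)^p$, and satisfies $F_M(0)=1$.

Put $y=1/(1-z)$ and integrate along the path $0\to y\to1$. Substituting $v=\xi y$ and $v=1-\xi(1-y)$ on the two segments gives
$$F_M(z)=\gamma\,\mathbb E(1-Zy)^p+(-1)^{p+1}\gamma z^{M+1}y\,\mathbb E\big[Z(1-Z(1-y))^{p-1}\big]. \tag{5}$$
Here $Z$ has the $\operatorname{Beta}(p,M-p+1)$ distribution, and
$$\gamma=\frac{(M+p)!\,(M-p)!}{M!^2}\to e^{2\ell'},\qquad \mathbb EZ^j=\prod_{m=0}^{j-1}\frac{p+m}{M+1+m}\le\Big(\frac{3p}M\Big)^j\quad(j\le2p).$$

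The $j$th Taylor coefficient of $y^m$, $m\geq1$, is a polynomial of degree $m-1$ in $j$. By (5), the coefficients of $F_M$ thus have the form $\gamma\delta_{j0}+f(j)$, $0\le j\le M$, with $\deg f<p$. Their inner product with the coefficients of $W=1-c$ equals $\gamma$ for every $c$ of order $p$. Consequently,
$$\|F_M\|_2^2=\gamma,\qquad \|c\|_2^2\ge\gamma-1\quad\text{for every predictor of order }p. \tag{6}$$
This part of the argument holds for all $1\le p\le M$.

Now let $|z|=1$, $z\neq1$. Then $1-y=\bar y$ and $|1-Zy|^2\le1+Z^2|y|^2$. The moment bound yields
$$\mathbb E(1+Z^2|y|^2)^p\le\exp(9p^3|y|^2/M^2).$$
For $|y|\le M^{1/4}$, the Cauchy–Schwarz inequality shows that the first term of (5) is $O(1)$ and the second is $O(M^{-1/4})$. Moreover, $\binom pj\mathbb EZ^j$ tends to $(2\ell')^j/j!$ and is bounded by $(6\ell')^j/j!$. Hence, uniformly for bounded $y$,
$$F_M(z)\to F(z):=\exp\Big(-\frac{2\ell'z}{1-z}\Big).$$
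For $|y|>M^{1/4}$, (6) gives $|1-z|^3|F_M(z)|=O(M^{-1/4})$. Since $|F|\le e^{\ell'}$ in the unit disk, we conclude that
$$(1-z)^3F_M\to(1-z)^3F\quad\text{uniformly on }|z|=1. \tag{7}$$

It remains to multiply $F_M$ by a suitable fixed polynomial. Put $d=e^{-\ell'}$ and, for small $\delta>0$,
$$\chi=(1-z)^\delta,\qquad H_0=\chi\,\frac{1-d^2}{1-d^2F},\qquad c_0=\frac{1-F}{1-d^2F}.$$
The function $dc_0$ is the image of $dF$ under an automorphism of the disk, so $|c_0|\le e^{\ell'}$. The values of $\chi$ lie within $O(\delta)$ of $[0,1]$. Thus
$$|1-H_0F|=|1-\chi+\chi c_0|\le e^{\ell'}+O(\delta),$$
and we fix $\delta$ so that the right-hand side is below $e^\ell$.

The function $H_0$ is continuous on the closed disk and has real Taylor coefficients, with $H_0(0)=1$ and $H_0(1)=0$. It is therefore a uniform limit of real polynomials $H$ that are divisible by $(1-z)^3$ and satisfy $H(0)=1$. To see this, multiply its Fejér means by $(1-((1+z)/2)^j)^3$ for large $j$, and normalize. Fix such an $H$ with $\sup_{|z|=1}|1-HF|<e^\ell$. By (7), $c=1-HF_M$ has the required properties for large $M$. ∎

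**Lemma 4.** *For each $M$, the stable predictors form a compact set. If $\ell'>\ell$ and $M$ is large, none of them has order $p=\lceil\sqrt{2\ell'M}\rceil$.*

*Proof.* Let $c$ satisfy (3), and put $\theta=1-\alpha(1-\eta^2)\in[-\eta,\eta]$. We have
$$|1-\theta c|^2-\eta^2|1-c|^2=(1-\eta^2)\big(|1-(1-\alpha)c|^2-\eta^2\alpha^2|c|^2\big)\ge0 .$$
In particular, $1-\theta c$ has no zero in the closed disk, since a zero would force $c=1$ and $\theta=1$. The analytic function $S=\eta W/(1-\theta c)$ satisfies $(1-\theta)S=W(\eta-\theta S)$, and so
$$|S|\le1,\qquad S(0)=e^{-\ell},\qquad |S|\le\frac{2\eta}{1-\eta}|W|. \tag{8}$$

The Schwarz–Pick lemma gives $1-|S(z)|\ge(1-\eta)(1-|z|)/2$. Hence $|W(z)|\le C/(1-|z|)$, where $C$ denotes constants depending only on $\eta$. Taking $|z|=M/(M+1)$ and using $\deg W\le M$, we get $\|W\|_\infty\le CM$. The set of stable predictors is thus bounded. It is closed because $\mathcal I$ is compact.

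Suppose that $c$ also has order $p$. Reflect the zeros of $W$ in the open disk across the unit circle. This gives a polynomial $W_o$ of degree at most $M$, divisible by $(1-z)^p$, with no zeros in the open disk and $|W_o|=|W|$ on the circle.

Let $0<s<1$ and $z_s=(1-s)/(1+s)$. The Poisson kernel at $z_s$ is at most $1/s$. The function $\log|S|$ is nonpositive, and its mean on the circle is at least $-\ell$. Taking Poisson integrals of the logarithms in (8), we obtain
$$-\ell/s\le\log C+\log|W_o(z_s)|. \tag{9}$$

We bound $W_o(z_s)$ by the maximum principle outside an arc, as in the theory of incomplete polynomials [11]. Put $u_1=p/M$ and $w_1=e^{-u_1}$, and substitute
$$s=\frac{2w\sinh u_1}{1-w^2}.$$
If $|w|=1$, then $|z_s|=1$. As a function of $w$ in the unit disk, $W_o(z_s)$ has a zero of order at least $p$ at $0$. Its only pole is at $-w_1$ and has order at most $M$. At $w=e^{-u}$, $u>0$, it follows that
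$$\frac{|W_o(z_s)|}{\|W\|_\infty}\le w^p\Big(\frac{1+w_1w}{w+w_1}\Big)^M=e^{-pu}\bigg(\frac{\cosh\frac{u+u_1}2}{\cosh\frac{u-u_1}2}\bigg)^M\le e^{-pu+Muu_1/2}=e^{-pu/2}.$$
The last inequality uses $(\log\cosh)'(x)\le x$ for $x\ge0$.

Since $\sinh u=\sinh(u_1)/s\ge p/(Ms)$, inequality (9) implies
$$\ell\ge\frac{ps}2\operatorname{arsinh}\frac p{Ms}-s\log(CM).$$
For $s=M^{-1/4}$, the right-hand side tends to $\ell'>\ell$. This is a contradiction for large $M$. ∎

#### 3.1.2 Proof of the upper bound in Theorem 2

By Lemma 3, there is a predictor $c$ of order $p>(1-\varepsilon)p_*$ with $\eta\|c\|_\infty<1$. Write $A_i=A(t_i)$. The optimality of $s_i$ gives
$$\|r_i\|\le\eta\Big\|A_i\sum_{j=0}^MW_jx(t_{i-j})+\sum_{j=1}^Mc_jA_iA_{i-j}^{-1}r_{i-j}\Big\| .$$
Cauchy's estimate shows that $A_iA_{i-j}^{-1}=I+O(h)$. With $\bar r_N=\max_{i\le N}\|r_i\|$, (4) yields
$$\|r_i\|\le\eta\Big\|\sum_{j=1}^Mc_jr_{i-j}\Big\|+C(h^p+h\bar r_N),\qquad 1\le i\le N. \tag{10}$$

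Choose $\omega>1$ with $\vartheta:=\eta\max_{|z|=\omega}|c(z)|<1$. Set $r_i=0$ for $i\le0$ and use the norm $(\sum_{i\le N}\omega^{2(i-N)}\|r_i\|^2)^{1/2}$. By Parseval's identity, convolution with $\eta c$ has norm at most $\vartheta$. Therefore (10) gives
$$\|r_N\|\le C'(h^p+h\bar r_N),$$
where $C'$ is independent of $N$, $h$ and the problem. Taking maxima, we find $\bar r_N\le2C'h^p$ for small $h$. ∎

#### 3.1.3 Residuals that reproduce themselves

Lemma 4 concerns fixed coefficients. The next two lemmas construct a history on which Algorithm 1 chooses fixed coefficients.

We use the Fan–Glicksberg theorem [6]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex. We also use Carathéodory's theorem in the following form: the mean of an integrable $\mathbb R^d$-valued function is a convex combination of at most $d+1$ of its values.

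**Lemma 5.** *Let $\lambda\ge1$. Let $\mathcal C$ be a nonempty compact convex set of predictors such that $c(z/\lambda)$ is unstable for every $c\in\mathcal C$. Let $\beta$ be continuous and convex on $\mathcal C$. Then there are $c^*\in\mathcal C$, $\alpha\in\mathcal I$ and a probability measure $\nu=\sum_l\nu_l\delta_{z_l}$ on $|z|=1/\lambda$, with at most $M+1$ atoms of weights $\nu_l>0$, such that*

- *(i) $|1-(1-\alpha)c^*(z_l)|\le\eta\alpha|c^*(z_l)|$ for every $l$;*
- *(ii) $\int\operatorname{Re}c^*\,d\nu=1$;*
- *(iii) $c^*$ minimizes $\beta(c)+\int|c|^2\,d\nu$ over $\mathcal C$.*

These conditions will express, in this order, the bound on $I-A$, the optimality of GMRES, and the optimality of the initial guess.

*Proof.* Let $\mathcal P$ be the set of probability measures on $|z|=1/\lambda$ with the weak topology. To $(c,\alpha,\nu)\in\mathcal C\times\mathcal I\times\mathcal P$, assign all triples $(c',\alpha',\nu')$ such that

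- $c'$ minimizes $\beta(c')+\int|c'|^2d\nu$ over $\mathcal C$;
- $\alpha'$ maximizes $\alpha'\Delta$ over $\mathcal I$, where $\Delta=\int(\operatorname{Re}c-1)\,d\nu$;
- $\nu'$ is supported where $|1-(1-\alpha)c|\le\eta\alpha|c|$.

The last set is nonempty because $c(z/\lambda)$ is unstable. The support condition is closed, since it is equivalent to
$$\int\big(|1-(1-\alpha)c|-\eta\alpha|c|\big)_+\,d\nu'=0.$$
The correspondence thus has a closed graph and nonempty convex values. Let $(c^*,\alpha,\nu)$ be a fixed point. Then (iii) holds, and (i) holds on the support of $\nu$.

If $\Delta<0$, then $\alpha=1/(1+\eta)$. In this case (i) reads $\operatorname{Re}c^*\ge(1+\eta)/(2\eta)>1$, which gives $\Delta>0$. If $\Delta>0$, then $\alpha=1/(1-\eta)$. In this case (i) implies $\operatorname{Re}c^*<0$, which gives $\Delta<0$. Hence $\Delta=0$, and (ii) holds.

For real predictors, (ii) and (iii) depend on $\nu$ only through $\int\operatorname{Re}z^j\,d\nu$, $1\le j\le M$. We may therefore replace $\nu$ by a measure on at most $M+1$ points of its support. ∎

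For a constant matrix $A$, let $\mathcal G(g)$ denote the residual after $k$ GMRES iterations with initial residual $g$. The map $\mathcal G$ commutes with real scalars and with every orthogonal matrix that commutes with $A$.

**Lemma 6.** *Let $c^*,\alpha,\nu$ be as in Lemma 5, satisfying (i) and (ii), and let $d\ge1$. For some $n\le k(d+2M+2)$, there are*

- *a matrix $A\in\mathbb R^{n\times n}$ with $\|I-A\|\le q$;*
- *an orthogonal matrix $R$ commuting with $A$;*
- *a $d$-dimensional subspace $\mathcal F$ fixed pointwise by $R$, and a unit vector $v\perp\mathcal F$,*

*with the following properties. Put $D=\lambda R$ and $v[c]=c(D^{-1})v$. Then $v[c]\perp\mathcal F$, $\|v[c]\|^2=\int|c|^2d\nu$, and*
$$\mathcal G(f+v[c^*])=v\qquad\text{for all }f\in\mathcal F. \tag{11}$$
*In (11), the residuals before the $k$th iteration have norm greater than $1$. The map $\mathcal G$ is smooth near $v[c^*]$.*

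*Proof.* Regard $\mathbb C^k$ as $\mathbb R^{2k}$, with inner product $\operatorname{Re}(x^*y)$. For $|\sigma|\le1$, define a weighted cyclic shift by $C_\sigma e_j=e_{j+1}$ for $j<k$ and $C_\sigma e_k=\sigma e_1$. Then $\|C_\sigma\|\le1$ and $C_\sigma^k=\sigma I$.

By (i), $\zeta_l:=c^*(z_l)$ is nonzero, and the numbers
$$\mu_l=\frac{\zeta_l-1}{\alpha\zeta_l},\qquad \sigma_l=\frac{1-\mu_l}\eta$$
satisfy $|\sigma_l|\le1$. In particular, $\mu_l\ne0$. We also have $\sigma_0:=(1-1/\alpha)/\eta\in[-1,1]$.

Let $A$ be block diagonal, with $d$ real blocks $I-qC_{\sigma_0}$ and one complex block $I-qC_{\sigma_l}$ for each atom. Choose $\mathcal F$ within the real blocks, and set $R=I$ and $v=0$ on those blocks. On complex block $l$, let $R$ multiply by $1/(\lambda z_l)$, and let $v$ equal $\sqrt{\nu_l}\,u/\|u\|$, where
$$u=(1,q,\dots,q^{k-1})^T .$$
Then $D^{-1}$ multiplies block $l$ by $z_l$, which proves the claims about $v[c]$.

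Consider the real polynomial
$$P(x)=1-\alpha\big(1-(1-x)^k\big),$$
which has degree $k$ and satisfies $P(0)=1$. The matrix $P(A)$ vanishes on the real blocks. On block $l$, it multiplies by $1-\alpha\mu_l=1/\zeta_l$. Thus $P(A)g=v$ for $g=f+v[c^*]$.

On block $l$ we have $Au=\mu_le_1$, and hence $(I-A)^jAu=\mu_lq^je_{j+1}$ for $0\le j<k$. By (ii),
$$\langle v,A(I-A)^jg\rangle=\frac{q^{2j}}{\|u\|^2}\sum_l\nu_l\operatorname{Re}(\mu_l\zeta_l)=\frac{q^{2j}}{\alpha\|u\|^2}\sum_l\nu_l\operatorname{Re}(\zeta_l-1)=0 .$$
These are the normal equations of GMRES, so (11) holds.

The same block formula shows that $Ag,\dots,A^kg$ are linearly independent. Hence $\mathcal G$ is smooth near $g$, and $P$ is the unique minimizing residual polynomial of degree at most $k$. Since $\deg P=k$, all earlier residuals are strictly larger. ∎

#### 3.1.4 Proof of the lower bound in Theorem 2

Let $p=\lceil(1+\varepsilon/2)p_*\rceil$. For large $M$ we have $p\le M$, and by Lemma 4 no predictor of order $p$ is stable. Fix such an $M$. We show that $\mathcal E_M(h)\ge h^{p-1}/C$, which proves the claim. All constants below are independent of $h\le1$.

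**Step 1: a growing pattern.** There is $\lambda>1$ such that $c(z/\lambda)$ is unstable for every $c$ of order $p$. Otherwise, letting $\lambda\downarrow1$ and using compactness of the stable set would give a stable predictor of order $p$.

The predictors of order $p$ form an affine space. Its direction space $\mathcal D$ consists of the real polynomials of degree at most $M$ that are divisible by $z(1-z)^p$. We need the following observation.

$(\ast)$ *If a nonzero $d\in\mathcal D$ vanishes on a subset of $|z|=1/\lambda$, then some predictor of order $p$ vanishes there too.*

Indeed, write $d=z(1-z)^md_1$ with $m\ge p$ and $d_1(1)\ne0$. Multiply $zd_1$ by the Taylor polynomial of $1/(zd_1)$ at $1$ of degree $p-1$. The product is the required predictor.

Apply Lemma 5 with $\beta=0$ to the predictors of order $p$ with $\|c\|_2\le\Lambda$, obtaining $c_\Lambda$ and $\nu_\Lambda$. By (ii) and (iii), every fixed $c'$ of order $p$ satisfies
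$$1\le\int|c_\Lambda|^2d\nu_\Lambda\le\int|c'|^2d\nu_\Lambda \tag{12}$$
for large $\Lambda$.

Suppose that $\|c_\Lambda\|_2=\Lambda$ for all large $\Lambda$. Along a subsequence, $\nu_\Lambda$ converges weakly and $c_\Lambda/\Lambda$ converges to a nonzero $d\in\mathcal D$. By (12), $d$ vanishes on the support of the limit measure. Choosing $c'$ by $(\ast)$ makes the right-hand side of (12) tend to zero, a contradiction.

The norm constraint is therefore inactive for some $\Lambda$. Denote the corresponding data by $c^*,\alpha,\nu$. By convexity, $c^*$ minimizes $\int|c|^2d\nu$ among all predictors of order $p$. The minimum is at least $1$, so $(\ast)$ shows that no nonzero $d\in\mathcal D$ vanishes on the support of $\nu$.

Take $A,R,\mathcal F,v$ from Lemma 6 with $\dim\mathcal F=p$. Then $d\mapsto v[d]$ is injective on $\mathcal D$.

**Step 2: rescaling the algorithm.** Let $f_0,\dots,f_{p-1}$ be an orthonormal basis of $\mathcal F$, and put
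$$b(t)=\sum_{m=0}^{p-1}t^mf_m,\qquad T=\frac{2\pi a}{\log\lambda},\qquad N=\lceil T/h\rceil .$$
By Taylor's formula, the first sum in (2) equals $G_i\mathsf m(c)$, where $G_i$ has the columns $(-h)^mb^{(m)}(t_i)/m!$, $0\le m<p$. In the basis $(f_m)$, this is a unit triangular matrix with bounded entries, multiplied by $\operatorname{diag}((-h)^m)$. Its range is $\mathcal F$, and $\|G_i^\dagger\|\le Ch^{1-p}$ for $1\le i\le N$.

The linear part of $\mathsf m$ is surjective because $p\le M$. Let $J$ be a right inverse. For a small $\delta>0$, define
$$\epsilon_i=\delta^2h^{p-1}\lambda^{i-N},\qquad U_i=\epsilon_i^{-1}R^{-i}[\,r_{i-1}\,|\cdots|\,r_{i-M}\,],\qquad\Gamma_i=\epsilon_iJG_i^\dagger .$$
Then $\|\Gamma_i\|\le C\delta^2\lambda^{i-N}$. Every predictor can be written as $c=c^*+d+\Gamma_iy$ with $d\in\mathcal D$ and $y\in\mathcal F$. Its residual (2) equals
$$\epsilon_iR^i\big[\,y+U_i(c^*+d+\Gamma_iy)\,\big].$$

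Let $g(U,\Gamma)$ be the shortest vector of the form $y+U(c^*+d+\Gamma y)$. Algorithm 1 is then exactly the recursion
$$U_{i+1}=\Phi(U_i,\Gamma_i),\qquad \Phi(U,\Gamma)=D^{-1}\big[\,\mathcal G(g(U,\Gamma))\,|\,Ue_1\,|\cdots|\,Ue_{M-1}\,\big]. \tag{13}$$
The map $\Phi$ does not depend on $h$, $\delta$ or $i$.

Let $U_*=[\,D^{-1}v\,|\cdots|\,D^{-M}v\,]$, so that $U_*c=v[c]$. By Step 1, $g(U_*,0)=v[c^*]$, and the least-squares problem defining it has full column rank. Lemma 6 now shows that $\Phi$ is smooth near $(U_*,0)$ and that $\Phi(U_*,0)=U_*$.

**Step 3: an orbit that stays near $U_*$.** We use a finite version of the Lyapunov–Perron construction. With $V_i=U_i-U_*$ and $L=\partial_U\Phi(U_*,0)$, the recursion (13) becomes
$$V_{i+1}=LV_i+\Psi(V_i,\Gamma_i),\qquad\|\Psi(V,\Gamma)\|\le C(\|V\|^2+\|\Gamma\|).$$

Choose $\omega\in(1,\lambda)$ different from the moduli of the eigenvalues of $L$. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors for the eigenvalues of modulus below and above $\omega$. The equations $V_{i+1}=LV_i+Y_i$, $1\le i<N$, have the solution
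$$V_i=\sum_{1\le j<i}L^{i-j-1}\Pi_-Y_j-\sum_{i\le j<N}L^{i-j-1}\Pi_+Y_j, \tag{14}$$
where negative powers are taken on the range of $\Pi_+$. Summing geometric series shows that this solution operator is bounded in the norm $\max_i\omega^{N-i}\|V_i\|$, uniformly in $N$.

Insert $Y_j=\Psi(V_j,\Gamma_j)$ into the right-hand side of (14). The resulting continuous map sends the ball of radius $\delta$ in this norm into the ball of radius $C\delta^2$. Fix $\delta<1/(2\lambda)$ small enough, independently of $h$. Brouwer's theorem gives a solution of (13) with $\|U_i-U_*\|\le\delta$ for $1\le i\le N$.

We have found a run of Algorithm 1 for which
$$\|r_j\|\le C\lambda^{-N}\le Ce^{-2\pi a/h}\quad(1-M\le j\le0),\qquad\|r_{N-1}\|\ge\frac{\delta^2}{2\lambda}h^{p-1}. \tag{15}$$

**Step 4: exact starting values.** With $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, set
$$\hat b(t)=\kappa e^{-t^2}\Big(b(t)-\sum_{j=1-M}^0r_j\operatorname{sinc}(t/h-j)\Big).$$
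Subtracting the sum makes the starting values of our run exact and leaves all later right-hand sides unchanged. Since $|\operatorname{sinc}u|\le e^{\pi|\operatorname{Im}u|}$, the sum is $O(e^{-\pi a/h})$ on the strip. Thus $(A,\hat b)$ satisfies Assumption 1 for some $\kappa>0$ independent of $h$.

Under rule (F), multiplying each right-hand side and the corresponding starting value by a nonzero scalar leaves every $\mathcal S_i$ unchanged. It multiplies $\tilde x_i$ and $r_i$ by the scalar belonging to step $i$. By (15), the run for $\hat b$ has a residual of norm at least $\kappa e^{-T^2}\delta^2h^{p-1}/(2\lambda)$. This completes the proof of Theorem 2. ∎

### 3.2 Cost of a fixed tolerance

We turn to rule (T). Call a starting history *admissible* if all its residuals have norm at most $\tau$. Fix $k\ge1$ and $0<\varepsilon<1$, and consider two regimes.

**(a)** The history size $M$ is large and fixed, and $h$ is sufficiently small. Set
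$$\tau_-=h^{(1+\varepsilon)p_*},\qquad\tau_+=h^{(1-\varepsilon)p_*}.$$

**(b)** The step is $h=2/(M-1)$, as in [8], and $M$ is sufficiently large. Set
$$\tau_-=e^{-(1+\varepsilon)\sqrt{\pi a/2}\;p_*},\qquad\tau_+=e^{-(1-\varepsilon)\operatorname{arsinh}(a)\,p_*}.$$

**Theorem 7.** *In both regimes, Algorithm 1 with rule (T) has the following properties.*

1. *If $0<\tau\le\tau_-$, there are a problem satisfying Assumption 1 and an admissible starting history for which every step takes exactly $k$ iterations and $\|g_i\|\ge q^{-k}\tau$. The problem may depend on $M$, $h$ and $\tau$. Its matrix is constant in time, and for real $t$ the norm $\|b(t)\|$ is a positive constant depending only on $a,K,q$.*
2. *If $\tau\ge\tau_+$, then for every problem satisfying Assumption 1 and every admissible starting history, the iteration counts $k_i$ satisfy*
$$\limsup_{N\to\infty}\frac1N\sum_{i=1}^Nk_i\le k+1+\frac{\log(5/(1-q))}{\log(1/q)} .$$

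In regime (b), a uniform bound on the average iteration count is thus possible exactly when $\log(1/\tau)=O(\sqrt M)$. In this sense the root-exponential rate of [8] cannot be improved.

*Proof of part 1.* Let $w$ be the probability density on $\mathbb R$ proportional to $e^{-2a|\xi|}/(1+\xi^2)$. Choose a finitely supported probability measure $\sum_mw_m\delta_{\xi_m}$ that has the same integrals of $\cosh(2a\xi)$ and of $\cos(jh\xi)$, $1\le j\le M$. For orthonormal vectors $f_m,f_m'$, to be placed in $\mathcal F$ below, set
$$b(t)=\kappa\sum_m\sqrt{w_m}\,\big(f_m\cos\xi_mt+f_m'\sin\xi_mt\big).$$
Then $\|b(t)\|^2=\kappa^2\sum_mw_m\cosh(2\xi_m\operatorname{Im}t)$. We can choose $\kappa=\kappa(a,K,q)>0$ so that $\|b\|\le(1-q)K$ on the strip. Moreover,
$$\beta(c):=\Big\|\sum_{j=0}^MW_jb(t_{i-j})\Big\|^2=\kappa^2\int|W(e^{\mathrm ih\xi})|^2w(\xi)\,d\xi$$
is independent of $i$. It is a strictly convex quadratic function of $c$.

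We claim that there is a predictor $c^0$ such that
$$B:=\beta(c^0)+\tau^2\|c^0\|_\infty^2<\beta(c)\qquad\text{for every stable }c. \tag{16}$$

In regime (a), take $p=\lceil(1+\varepsilon/2)p_*\rceil$. By Lemma 4, $\|\mathsf m(c)\|$ is bounded away from zero on the compact set of stable predictors. Uniformly on this set and for $|\xi|\le1$,
$$W(e^{\mathrm ih\xi})=\sum_{m<p}\frac{(\mathrm ih\xi)^m}{m!}\,\mathsf m_m(c)+O(h^p).$$
Equivalence of norms on the polynomials of degree below $p$ gives $\beta(c)\ge h^{2p-2}/C$. For $c^0=1-(1-z)^p$, estimate (4) applied to $b$ gives $B=O(h^{2p}+\tau^2)=o(h^{2p-2})$. This proves (16).

In regime (b), let $c$ be stable and put $Y=\sqrt{2\pi\ell/(ah)}$. For large $M$ we have $hY\le\pi$, and (8) implies
$$-\ell\le\frac1{2\pi}\int_{-\pi}^{\pi}\log|S(e^{\mathrm i\phi})|\,d\phi\le\frac h{2\pi}\int_{-Y}^Y\log\big(C|W(e^{\mathrm ih\xi})|\big)\,d\xi .$$
Jensen's inequality then gives
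$$\log\frac{\beta(c)}{2Y\kappa^2}\ge\frac1{2Y}\int_{-Y}^Y\log\big(|W(e^{\mathrm ih\xi})|^2w(\xi)\big)\,d\xi\ge-\frac{2\pi\ell}{hY}-aY-O(\log Y).$$
Thus $\beta(c)\ge M^{-C}\exp(-2\sqrt{\pi a/2}\;p_*)$. On the other hand, Lemma 3 with a larger fixed value of $\ell$ provides $c^0$ with $\|c^0\|_\infty=O(1)$ and with order exceeding any prescribed multiple of $\sqrt M$. By (4), we can arrange $B=O(\tau_-^2)$. Again (16) follows.

The set $\mathcal C=\{c:\beta(c)\le B\}$ is nonempty, compact and convex, and it contains no stable predictor. Apply Lemma 5 with $\lambda=1$ and the function $\beta/\tau^2$. The resulting $c^*$ minimizes
$$\beta(c)+\tau^2\int|c|^2d\nu \tag{17}$$
over all predictors, because every $c\notin\mathcal C$ has a larger value than $c^0$.

Take $A,R,v$ from Lemma 6, with $\mathcal F$ large enough to contain the vectors $f_m,f_m'$. Then $(A,b)$ satisfies Assumption 1. Choose the starting history with residuals $r_j=\tau R^jv$. If this formula holds for all $j<i$, the squared norm of (2) equals (17). Hence $g_i=\tau R^i(f+v[c^*])$ for some $f\in\mathcal F$. By Lemma 6, GMRES first meets the tolerance at iteration $k$ and returns $r_i=\tau R^iv$. Induction and the bound $\|r_i\|\le q^k\|g_i\|$ complete the proof. ∎

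*Proof of part 2.* Take $c$ from Lemma 3 with order at least $(1-\varepsilon/2)p_*$. Since $\sum_j|W_j|\le\sqrt{M+1}\,(1+q^{-k})$, the right-hand side of (4) is at most $\tau_+$ in both regimes. Therefore
$$\|g_i\|\le2\tau+2\Big\|\sum_{j=1}^Mc_jA(t_{i-j})^{-1}r_{i-j}\Big\| .$$
Each vector $A(t_j)^{-1}r_j$ has norm at most $\tau/(1-q)$. By Parseval's identity, the upper limit of the mean of $\|g_i\|^2$ is at most $16q^{-2k}\tau^2/(1-q)^2$.

If $k_i\ge1$, then $q^{k_i-1}\|g_i\|>\tau$. In all cases, $q^{-2k_i}\le1+q^{-2}\|g_i\|^2/\tau^2$. Averaging and applying Jensen's inequality gives the claim. ∎

### 3.3 Prediction with compression

The GMRES examples above use the full span of the history. For compressed subspaces, such as those obtained in [8] by proper orthogonal decomposition (POD) or a randomized range finder, we prove a weaker statement. A barrier of the same form holds if all that is known about the solver is its reduction factor $\eta$.

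**Proposition 8.** *Let $1\le p\le M$ satisfy $\eta^2(\gamma-1)>1$, where $\gamma=(M+p)!\,(M-p)!/M!^2$. There are a polynomial $b$ of degree $p-1$, a solver for $A=I$ with $\|r_i\|=\eta\|g_i\|$, and constants $C,\lambda>1$ with the following property. For every $\delta>0$ and $h\le1$, there is a starting history with residual norms $\delta$ such that*
$$\|r_i\|\ge\min\{h^{p-1}/C,\ \lambda^{\lceil i/M\rceil}\delta\},\qquad 0<t_i\le1,$$
*however the initial guesses are chosen in the span of the last $M$ computed solutions.*

For large $M$, the hypothesis holds with $p=\lceil(1+\varepsilon)\sqrt{M\log(1+\eta^{-2})}\rceil$.

*Proof.* Take $b$ as in Step 2 of Section 3.1.4. Choose orthonormal vectors $u_1,\dots,u_M\perp\mathcal F$ and extend them periodically. Start with $r_j=\delta u_j$, and let the solver return the residual $r_i=\eta\|g_i\|u_i$. If $c$ represents the $i$th guess, then (2) gives
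$$\|g_i\|^2\ge\|G_i\mathsf m(c)\|^2+\|c\|_2^2\min_{1\le j\le M}\|r_{i-j}\|^2 .$$
The predictor $c-J\mathsf m(c)$ has order $p$. By (6), there are $\delta_0>0$ and $\lambda>1$ such that $\|\mathsf m(c)\|\le\delta_0$ implies $\eta\|c\|_2\ge\lambda$. If instead $\|\mathsf m(c)\|>\delta_0$, then $\eta\|G_i\mathsf m(c)\|\ge h^{p-1}/C$. In either case,
$$\|r_i\|\ge\min\Big\{h^{p-1}/C,\ \lambda\min_{1\le j\le M}\|r_{i-j}\|\Big\},$$
and the claim follows by induction. ∎

## 4 Test Case

Theorem 2 is asymptotic in $M$, but order is already lost for $M=3$ and $k=1$. The only predictor of order three is $c^*=1-(1-z)^3$. Take $q=512/637$, $\alpha=1$, and the following two atoms on the circle $|z|=7/8$.

| $z_l$ | $\nu_l$ | $c^*(z_l)$ | $\mu_l$ |
|---|---|---|---|
| $-7/8$ | $1/28$ | $-2863/512$ | $3375/2863$ |
| $(11+5\sqrt3\,\mathrm i)/16$ | $27/28$ | $637/512$ | $125/637$ |

Condition (i) holds because $q|c^*(z_l)|\ge1$. Condition (ii) holds because $-2863+27\cdot637=28\cdot512$. Condition (iii) is trivial since $\mathcal D=\{0\}$. The construction gives
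$$A=\operatorname{diag}\Big(I_3,\ \tfrac{3375}{2863}I_2,\ \tfrac{125}{637}I_2\Big),\qquad b(t)=(1,t,t^2,0,0,0,0)^T .$$

This matrix is symmetric positive definite, with condition number about $6$. With an exact history, every initial guess is exact. Nevertheless, Steps 2 and 3 of Section 3.1.4 provide starting errors, exponentially small in $1/h$, that grow like $(8/7)^i$ until they are of size $h^2$. Step 4 turns this into a problem satisfying Assumption 1, with exact starting values, on which the residual reaches a constant multiple of $h^2$. The analysis for exact histories would give $O(h^3)$.

## 5 Conclusions

Under Assumption 1, subspace acceleration with the last $M$ computed solutions and $k$ GMRES iterations per step has worst-case order $(1+o(1))\sqrt{2kM\log(1/q)}$ as $M\to\infty$. The upper bound needs only one fixed predictor. Choosing the coefficients optimally at every step therefore does not improve the leading term of the worst-case order. With a stopping tolerance, the same mechanism limits the accuracy that a bounded number of iterations can sustain.

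These are worst-case results for a sliding window, and they do not say how often the instability occurs in applications. They also do not restrict methods that retain information in other ways. Two questions remain open: whether the lower bound of Theorem 2 holds for POD or Gaussian compression with GMRES as the solver, and what the exact constant is in regime (b) of Theorem 7.
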